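# Sharp Thresholds for Estimating a Two-Dimensional Chirp from Its One-Dimensional Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-dimensional (2D) chirp with a product term can be estimated cheaply by fitting a one-dimensional (1D) chirp to each column and row and then combining the fitted frequencies and chirp rates. We ask how weak the signal can be before the column fits stop determining it. We answer this for an $N\times N$ complex chirp in white Gaussian noise, with signal-to-noise ratio $r\log N$ per column. Averaging the fits breaks down at $r=(\sqrt3+1)^2$. A voting estimator based on the same row and column fits attains the Cramér–Rao bound for all five non-linear parameters when $r>3$. It continues to work down to $r=(\sqrt3-1)^2$, although almost all the fits are then wrong, and its rate exponent cannot be improved using the column fits. Below this value, the column fits are asymptotically indistinguishable from independent uniform points. Even there, the chirp can be recovered if the fitted phases are retained.

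**Keywords:** 2D chirp model, Cramér–Rao bound, least squares estimators, log-concavity, outliers, threshold effect.

## 1 Introduction

We consider the complex 2D chirp model
$$
y(m,n)=A^0e^{i\phi(m,n;\xi^0)}+X(m,n),\qquad m,n=1,\dots,N, \tag{1}
$$
where
$$
\phi(m,n;\xi)=\alpha m+\beta m^2+\gamma n+\delta n^2+\mu mn .
$$
Here $A^0$ is a complex amplitude and $X(m,n)$ is noise. The vector $\xi=(\alpha,\beta,\gamma,\delta,\mu)^\top$ contains two frequencies, two chirp rates and the coefficient of the product term. Such signals describe interferometric fringes, radar returns and non-homogeneous textures; see [8, 16].

The asymptotic theory of least squares estimators (LSEs) for 2D polynomial phases was given by Lahiri and Kundu [12]. A grid search for the LSE of $\xi^0$ needs of the order of $N^8$ points. Grover, Kundu and Mitra [10] reduced the problem to 1D problems when $\mu=0$. Shukla, Grover, Kundu and Mitra [16] treated the product term. They fit a 1D chirp to every column and row, average the fitted chirp rates, and regress the fitted frequencies on the line index. This needs of the order of $N^4$ grid points. Their theory concerns the real model with fixed amplitude, and their simulations use (1). They report optimal variances for the chirp rates. Their variance constants for $\alpha$ and $\mu$ are 996 and 2448, against Cramér–Rao lower bounds (CRLBs) of 456 and 288.

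Each fit uses only $N$ of the $N^2$ observations. At low signal-to-noise ratio (SNR) it may therefore jump to a noise peak far from the truth. This threshold effect is classical for a sinusoid [15]. Wei et al. [17] recently analysed it for a single 1D chirp, using a calibrated model of independent search cells. For the method of [16], a different question arises: **how weak can the chirp be and still be determined by the collection of fits, when they are combined in the best possible way?** We have not found this question in the literature.

The closest earlier result is due to Amiraz, Krauthgamer and Nadler [1]. They recover a sparse normal mean by letting many machines vote for their largest coordinate. Their sufficient condition, applied formally to $N^3$ independent coordinates and $N$ machines, suggests the constant $(\sqrt3-1)^2$. Constants of this form also occur in sparse detection [5]. Voting for a line is the idea of the Hough transform and of RANSAC [6, 7], and RANSAC has been used for 1D polynomial phase signals [4].

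The independent-cell model does not settle the question for chirps. In that model, a wrong fit says essentially nothing about the truth. Distant chirps, however, are correlated, sometimes by as much as $1/\sqrt2$, so the signal also affects where the wrong fits fall. A lower bound must control this information. Theorem 4 shows that the issue is real: together with their phases, the wrong fits alone determine the chirp.

This paper makes four contributions. We find the exact threshold of averaging. We give a voting estimator, of the same order of cost, whose threshold is lower by 11.4 dB. We prove that no function of the column fits has a lower threshold or a better rate exponent. Finally, we show that this threshold is caused by discarding the fitted phases. The lower bounds combine the convexity of the regions on which a fit is constant with Bourgain's sixth-moment inequality.

Section 2 describes the estimator and Section 3 states the results. Section 4 compares the thresholds and the computational costs, and Section 5 concludes. The proofs are in the appendices.

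## 2 Estimation Methodology

Let $Y_n\in\mathbb C^N$ be the $n$th column of the data matrix. Write $\langle x,y\rangle=\sum_m x_m\bar y_m$, and let $|x|$ be the Euclidean norm. For $u=(\omega,\beta)$ define
$$
e_u=N^{-1/2}\big(e^{i(\omega m+\beta m^2)}\big)_{m=1}^N .
$$
Two values of $u$ give the same vector exactly when they differ by an element of the lattice $\Lambda$ generated by $(2\pi,0)$ and $(\pi,\pi)$. We therefore regard $u$ as a point of the torus $\mathbb G=\mathbb R^2/\Lambda$, with uniform probability measure $du$. Errors in $(\alpha,\beta)$ and $(\gamma,\delta)$ are read modulo $\Lambda$, and errors in $\mu$ modulo $2\pi$.

Put $\vartheta=(\alpha,\beta,\mu)$ and $u_n(\vartheta)=(\alpha+n\mu,\beta)$. The mean of $Y_n$ is a complex multiple of $e_{u_n(\vartheta^0)}$. The LSE of $u_n(\vartheta^0)$, which we call the $n$th *column fit*, is
$$
\widehat U_n=(\widehat\omega_n,\widehat\beta_n)=\arg\max_{u\in\mathbb G}|\langle Y_n,e_u\rangle| . \tag{2}
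$$
The *fitted phase* is $\widehat\psi_n=\arg\langle Y_n,e_{\widehat U_n}\rangle$. It is not used in [16], and we do not count it as part of the fit. Row fits are defined in the same way.

We measure distances in units of the width of the main lobe. Let $1,\ell_1,\ell_2$ be the orthonormal polynomials of degrees $0,1,2$ for the uniform distribution on $\{1,\dots,N\}$. They satisfy $|\ell_1|\le\sqrt3$ and $|\ell_2|\le\sqrt5$. We have $\omega m+\beta m^2=\text{const}+z_1\ell_1(m)+z_2\ell_2(m)$, where
$$
z_1=\big(\omega+(N+1)\beta\big)\sqrt{\tfrac{N^2-1}{12}},\qquad z_2=\beta\sqrt{\tfrac{(N^2-1)(N^2-4)}{180}} . \tag{3}
$$
Let $\|u\|$ be the least value of $|z|$ over the representatives of $u$. When $\|u\|$ is bounded, we identify $u$ with this shortest $z$. A ball of fixed radius has measure of order $N^{-3}$, and $O(N^3)$ unit balls cover $\mathbb G$. We call a fit *correct* if $\|\widehat U_n-u_n(\vartheta^0)\|\le1$.

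The proposed estimator is obtained as follows.

**Step-1.** Compute the $N$ column fits and the $N$ row fits.

**Step-2.** With the biweight kernel $w(u)=(1-\|u\|^2)_+^3$ of [2], let $\widetilde\vartheta=(\widetilde\alpha,\widetilde\beta,\widetilde\mu)$ maximize
$$
Q(\vartheta)=\sum_{n=1}^N w\big(\widehat U_n-u_n(\vartheta)\big). \tag{4}
$$

**Step-3.** Apply Step-2 to the row fits to obtain $(\widetilde\gamma,\widetilde\delta)$, and put $\widetilde\xi=(\widetilde\alpha,\widetilde\beta,\widetilde\gamma,\widetilde\delta,\widetilde\mu)^\top$.

No knowledge of the amplitude or the noise variance is needed.

## 3 Theoretical Results

We make two assumptions.

**Assumption 1.** The $X(m,n)$ are independent circular complex Gaussian variables with mean zero and $\mathbb E|X(m,n)|^2=\sigma^2$.

**Assumption 2.** The SNR of one column is $N|A^0|^2/\sigma^2=r\log N$, where $r>0$ is fixed.

Write
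$$
r_\pm=(\sqrt3\pm1)^2,\qquad \kappa=(\sqrt3-\sqrt r)_+^2 ,
$$
so that $\kappa<1$ exactly when $r>r_-$. By Lemma 3 below, each fit is correct with probability $N^{-\kappa+o(1)}$. We measure the error of an estimator of $\vartheta^0$ by
$$
\Delta(\vartheta,\vartheta^0)=\Big(\frac1N\sum_n\|u_n(\vartheta)-u_n(\vartheta^0)\|^2\Big)^{1/2}.
$$
For small $\Delta$, Lemma 4 and (3) show that $\Delta$ is comparable to $N|\alpha-\alpha^0|+N^2|\beta-\beta^0|+N^2|\mu-\mu^0|$. All limits are taken as $N\to\infty$.

The first result concerns the chirp rate estimator of [16].

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\beta^0\in(0,\pi/2)$ is fixed. Take each $\widehat\beta_n$ in $[0,\pi)$ and let $\widehat\beta=N^{-1}\sum_n\widehat\beta_n$.

(a) If $r>r_+$, then $\sqrt{2rN\log N}\,N^2(\widehat\beta-\beta^0)\xrightarrow{d}\mathcal N(0,180)$.

(b) If $r<r_+$, then $\mathbb P(|\widehat\beta-\beta^0|\le N^{-1-\varepsilon})\to0$ for every $\varepsilon>0$.

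*Proof.* See Appendix B.

Below $r_+$, the average therefore misses the main lobe, whose width is of order $N^{-2}$, by a factor of almost $N$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold.

(a) If $r>r_-$, then $\mathbb P\big(\Delta(\widetilde\vartheta,\vartheta^0)\le N^{-(1-\kappa)/2+\varepsilon}\big)\to1$ for every $\varepsilon>0$, uniformly in $\xi^0$. The same holds for the estimator based on the rows.

(b) If $r>3$, then $\mathbf D^{-1}(\widetilde\xi-\xi^0)\xrightarrow{d}\mathcal N_5(0,\mathbf\Sigma)$, where $\mathbf D^{-1}=\sqrt{2rN\log N}\,\mathrm{diag}(N,N^2,N,N^2,N^2)$ and
$$
\mathbf\Sigma=\begin{bmatrix}228&-180&36&0&-72\\-180&180&0&0&0\\36&0&228&-180&-72\\0&0&-180&180&0\\-72&0&-72&0&144\end{bmatrix}.
$$
This is the asymptotic CRLB for the full data matrix. Part (b) also holds when $r$ varies with $N$ and $\liminf r>3$, and in particular at fixed amplitude.

*Proof.* See Appendix B.

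The next theorem is the main result. It shows that both the threshold and the exponent in Theorem 2(a) are the best possible.

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

(a) If $r<r_-$, the total variation distance between the law of $(\widehat U_1,\dots,\widehat U_N)$ and the uniform law on $\mathbb G^N$ tends to zero, uniformly in $\xi^0$.

(b) Let $r_-<r\le3$ and $\varepsilon>0$. For any estimators $\vartheta_N$ based on the column fits, with or without their fitted phases,
$$
\liminf_{N\to\infty}\ \sup_{\xi^0,\ \arg A^0}\mathbb P\big(\Delta(\vartheta_N,\vartheta^0)\ge N^{-(1-\kappa)/2-\varepsilon}\big)\ge\tfrac12 .
$$

*Proof.* See Appendix C.

The uniform law in (a) is the law of the fits when there is no signal. Below $r_-$, the column fits thus cannot even detect the chirp. In this range, with probability tending to one, not a single column fit is correct. The following result is therefore somewhat unexpected.

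**Theorem 4.** Suppose Assumptions 1 and 2 hold with $0<r<r_-$. Replace each column of the data matrix by its normalized fitted value $e^{i\widehat\psi_n}e_{\widehat U_n}$. Let $\xi^*$ be the LSE for model (1) computed from this new matrix. Then
$$
\mathrm{diag}(N,N^2,N,N^2,N^2)(\xi^*-\xi^0)\xrightarrow{P}0 .
$$

*Proof.* See Appendix D.

## 4 Comparison of the Methods

### 4.1 Thresholds

Table 1 collects the results. Its entries are asymptotic statements from the theorems; no simulations are reported.

**Table 1.** Estimation from the column fits.

| Range of $r$ | Expected number of correct fits | Average $\widehat\beta$ | Voting estimator |
|---|---|---|---|
| $r<r_-\approx0.536$ | $o(1)$ | misses the main lobe | fails, as does every function of the fits |
| $r_-<r<3$ | $N^{1-\kappa+o(1)}$ | misses the main lobe | optimal rate exponent |
| $3<r<r_+\approx7.464$ | $N(1-o(1))$ | misses the main lobe | attains the CRLB |
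| $r>r_+$ | $N(1-o(1))$ | attains the CRLB | attains the CRLB |

The ratio $r_+/r_-=(2+\sqrt3)^2$ corresponds to 11.4 dB. At $r=2$, for example, $\widetilde\beta$ has an error of about $N^{-2.45}$, while the error of the average exceeds $N^{-1-\varepsilon}$.

### 4.2 Computational Cost

Step-1 is the $O(N^4)$ grid search of [16]. An initial value for Step-2 can be found in $O(N^4)$ further operations. For each pair $n<n'$, choose the representative of $\widehat U_{n'}$ whose chirp rate is nearest to $\widehat\beta_n$. Set $\beta=\widehat\beta_n$ and $\alpha=\widehat\omega_n-n\mu$, where $\mu$ runs over the solutions of
$$
(n'-n)\mu\equiv\widehat\omega_{n'}-\widehat\omega_n\pmod{2\pi}.
$$
Evaluate $Q$ at these $O(N^3)$ candidates and keep the best.

To see that this suffices, let $r>r_-$ and fix $\varepsilon>0$. By Lemma 3(a), with probability tending to one, two columns at least $N/3$ apart have fits within $\varepsilon$ of their true values. One of their candidates has $\Delta=O(\varepsilon)$. By (9) and Lemma 4, the best candidate then has $\Delta=o_P(1)$. By (9) applied to the second derivatives of $w$, the function $Q$ is strictly concave, with probability tending to one, on a neighbourhood containing this candidate and $\widetilde\vartheta$.

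The estimator of Theorem 4 needs a full five-dimensional search. That theorem concerns the information in the fits and offers no saving in cost.

## 5 Conclusion

The column fits of a 2D chirp determine its column parameters above the column SNR $(\sqrt3-1)^2\log N$, and they are uninformative below it. Voting reaches this limit, whereas averaging needs $(\sqrt3+1)^2\log N$. Above $3\log N$, the reduction to row and column fits loses no asymptotic efficiency for the non-linear parameters.

Theorem 3 concerns one family of fits at a time, either columns or rows. It does not exclude a gain from the dependence between the two families, and it does not restrict methods that return to the data matrix. We have not treated the real model, coloured noise, or the transitions at the critical values of $r$.

## Appendix A

Put $L=\log N$ and $s=\sqrt{rL}$, and take $N$ large. Let $W$ be a standard complex Gaussian vector in $\mathbb C^N$, so that $\mathbb E|W_m|^2=1$. We use the inequalities of Slepian, Bernstein and Bennett [13, 14] and the estimates of van der Corput [9]. We also use Gaussian concentration: $\mathbb P(f(W)>\mathbb Ef(W)+t)\le e^{-t^2}$ for 1-Lipschitz $f$. Two further published results are needed.

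**Bourgain's inequality** [3]. For every $\varepsilon>0$ and $x\in\mathbb C^N$,
$$
\int_{\mathbb G}|\langle x,e_u\rangle|^6du\le C_\varepsilon N^{-3+\varepsilon}|x|^6 . \tag{5}
$$
The corresponding second moment equals $|x|^2/N$, by Parseval's identity.

**Hargé's inequality** [11]. If $V$ has the law of $W$ conditioned on a convex set of positive probability, then for every convex $\varphi$,
$$
\mathbb E\varphi(V-\mathbb EV)\le\mathbb E\varphi(W). \tag{6}
$$

Define $K(u)=\langle e_0,e_u\rangle$ and $S_\lambda=\{u:|K(u)|>\lambda\}$.

**Lemma 1.** (a) If $\|u_N\|\to\infty$, then $\limsup|K(u_N)|\le1/\sqrt2$.

(b) For each $\rho>0$ there is $k<1$ such that $|K(u)|\le k$ whenever $\|u\|\ge\rho$ and $N$ is large.

(c) For fixed $\lambda\in(0,1)$, the set $S_\lambda$ has measure at most $N^{-3+o(1)}$ and is covered by $N^{o(1)}$ unit balls.

*Proof.* Take a sequence with $\|u_N\|\ge\rho$ and representatives satisfying $|\omega|\le\pi$, $|\beta|\le\pi/2$. After passing to a subsequence, one of four cases holds.

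First, suppose $\beta\to\beta_\infty\ne0$. For fixed $H$, van der Corput's inequality gives
$$
\limsup|K|^2\le\frac1H\sum_{|j|<H}\Big(1-\frac{|j|}H\Big)\limsup\Big|\frac1N\sum_me^{2i\beta jm}\Big| .
$$
Only those $j$ with $j\beta_\infty\in\pi\mathbb Z$ contribute, and they form a proper subgroup of $\mathbb Z$. Letting $H\to\infty$ gives $\limsup|K|^2\le1/2$.

Second, if $\beta\to0$ and $N^2|\beta|\to\infty$, the second derivative test gives $|K|=O(|\beta|^{1/2}+(N^2|\beta|)^{-1/2})\to0$.

Third, if $N^2\beta$ is bounded and $N|\omega|\to\infty$, partial summation gives $|K|=O(1/(N|\omega|))\to0$.

In the remaining case, $\|u_N\|$ is bounded and $(N\omega,N^2\beta)\to(a,b)\ne0$. Then $|K|\to|\int_0^1e^{i(ax+bx^2)}dx|<1$. This proves (a) and (b).

The measure bound in (c) follows from (5). The function $|K|$ is 1-Lipschitz for $\|\cdot\|$. Hence the open balls of radius $\lambda/2$ about a maximal $\lambda$-separated subset of $S_\lambda$ are disjoint and lie in $S_{\lambda/2}$. There are at most $N^{o(1)}$ of them. ∎

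Divide a column by $\sigma$ and remove its true phase from each entry. It becomes $se_0+W$. The errors $E_n=\widehat U_n-u_n(\vartheta^0)$ are therefore independent copies of
$$
E=\arg\max_u|Z(u)|,\qquad Z(u)=\langle se_0+W,e_u\rangle .
$$
The maximizer is almost surely unique, because the convex function $y\mapsto\max_u|\langle y,e_u\rangle|$ is differentiable almost everywhere. The law of $E$ does not depend on $\xi^0$. Conjugating $W$ shows that $E$ and $-E$ have the same law.

Let $W'$ be the projection of $W$ orthogonal to $e_0$. Put $W'(u)=\langle W',e_u\rangle$ and $Z_0=Z(0)$. Then
$$
Z(u)=Z_0K(u)+W'(u), \tag{7}
$$
where $Z_0$ is independent of $W'$ and $\mathbb E|W'(u)|^2=1-|K(u)|^2$.

**Lemma 2.** (a) Let $x$ be a unit vector and put $x_u=(x_me^{i(\omega m+\beta m^2)})_m$. If $B\subset\mathbb G$ is covered by $J$ unit balls, then for $t\ge0$,
$$
\mathbb P\Big(\sup_{u\in B}|\langle W,x_u\rangle|>C_0+t\Big)\le Je^{-t^2},
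$$
where $C_0$ is an absolute constant. The same holds for $W'$.

(b) For fixed $r\ge0$ and $\varepsilon,c>0$, we have $\mathbb P\big(\max_u|Z(u)|\le(\sqrt3-\varepsilon)\sqrt L\big)=O(N^{-c})$.

*Proof.* (a) On the unit ball about $d$, expanding $e^{i(z_1\ell_1+z_2\ell_2)}$ gives
$$
|\langle W,x_u\rangle|\le\sum_{j,k\ge0}\frac{|\langle W,\ell_1^j\ell_2^kx_d\rangle|}{j!\,k!}. \tag{8}
$$
The right side has mean at most $C_0=e^{\sqrt3+\sqrt5}$, and the same is true with $W'$. The supremum is 1-Lipschitz in $W$. Concentration and a union bound prove (a).

(b) By Lemma 1(c), we can greedily choose $N^{3-o(1)}$ points $u_j$ outside $S_\lambda$ whose pairwise differences are also outside $S_\lambda$. The variables $\sqrt2\,\mathrm{Re}\langle W,e_{u_j}\rangle$ are standard normal, with correlations at most $\lambda$. By Slepian's inequality, their maximum stochastically dominates $\sqrt\lambda\,G_0+\sqrt{1-\lambda}\max_{j\ge1}G_j$, where the $G_j$ are independent standard normals.

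Outside an event of probability $O(N^{-c})$, we have $G_0\ge-\sqrt{2cL}$ and $\max_{j\ge1}G_j\ge(\sqrt3-\lambda)\sqrt{2L}$. Hence, with probability $1-O(N^{-c})$,
$$
\max|Z|\ge\big(\sqrt{1-\lambda}\,(\sqrt3-\lambda)-\sqrt{\lambda c}-\lambda\sqrt r\big)\sqrt L .
$$
Now take $\lambda$ small. ∎

Put $p=\mathbb P(\|E\|\le1)$ and $\chi(z)=z(1-|z|^2)_+^2$. With $\ell=(\ell_1,\ell_2)^\top$, define
$$
\zeta=N^{-1/2}\sum_m\ell(m)\,\mathrm{Im}\,W_m\sim\mathcal N_2(0,I/2).
$$

**Lemma 3.** (a) We have $p=N^{-\kappa+o(1)}$, and $p\to1$ if $r>3$. For each fixed $\rho>0$,
$$
\sup_{d\in\mathbb G}\mathbb P(\|E-d\|\le1,\ \|E\|>\rho)=o(p).
$$

(b) If $r>r_+$, there is a constant $\rho\ge1$ with $\mathbb P(\|E\|>\rho)=o(1/N)$.

(c) If $r>3$ and $\rho\ge1$ is fixed, then $sE\mathbf 1\{\|E\|\le\rho\}-\zeta$ and $s\chi(E)-\zeta$ tend to zero in $L^2$.

The assertions for $r>3$ in (a) and (c) remain valid when $r$ varies and $\liminf r>3$.

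*Proof.* (a) Fix $\rho,\varepsilon>0$ and take $k$ from Lemma 1(b). Choose $\lambda$ with $(1-\lambda)(\sqrt3+2\varepsilon)>\sqrt3+\varepsilon$. By Lemmas 1(c) and 2(a), with probability tending to one,
$$
\sup_{\mathbb G}|W'(u)|\le(\sqrt3+\varepsilon)\sqrt L,\qquad \sup_{S_\lambda}|W'(u)|\le(1-k)\sqrt L .
$$
If in addition $|Z_0|\ge(\sqrt3+2\varepsilon)\sqrt L$, then (7) gives $|Z(u)|<|Z_0|$ for all $\|u\|>\rho$.

The event involving $Z_0$ is independent of $W'$ and has probability at least $N^{-(\sqrt3+2\varepsilon-\sqrt r)_+^2-o(1)}$. Thus $p\ge N^{-\kappa-o(1)}$. If $\liminf r>3$ and $\varepsilon$ is small, its probability tends to one. Then $\mathbb P(\|E\|>\rho)\to0$, which proves (a) in that case.

Now let $r\le3$. Suppose $B$ lies in a unit ball and $|K|\le k\le1$ on $B$. On $B$ we have $|Z(u)|\le ks+|\langle W,e_u\rangle|$. The two parts of Lemma 2 therefore give
$$
\mathbb P(E\in B)\le N^{-(\sqrt3-k\sqrt r)^2+o(1)} .
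$$
Taking $k=1$ gives the upper bound for $p$. Taking $k<1$ from Lemma 1(b) gives the last assertion.

(b) By Lemma 1(a), choose $\rho\ge1$ so that $|K(u)|\le k=0.72$ for $\|u\|>\rho$. By (7), $E=u$ implies $|W'(u)|\ge(1-|K(u)|)|Z_0|$. Also,
$$
\mathbb P(|Z_0|\le x\sqrt L)\le N^{-(\sqrt r-x)^2},\qquad 0\le x\le\sqrt r .
$$
Suppose $R$ is independent of $Z_0$ and $\mathbb P(R\ge x\sqrt L)\le N^{-c(x)+o(1)}$, with $c$ continuous. Splitting $[0,\sqrt r]$ into short intervals gives
$$
\mathbb P(R\ge|Z_0|)\le N^{-c_*+o(1)},\qquad c_*=\min_{0\le x\le\sqrt r}\{(\sqrt r-x)^2+c(x)\}.
$$

For the event $E\notin S_\lambda$, take $R=\sup_{\mathbb G}|W'(u)|/(1-\lambda)$ and $c(x)=((1-\lambda)^2x^2-3)_+$. Consider first $\lambda=0$. The expression being minimized exceeds 1 for $x\le\sqrt3$, since $\sqrt r>\sqrt3+1$. For $x=\sqrt3+t$ with $t>0$, it exceeds $(1-t)_+^2+2\sqrt3\,t\ge1$. By continuity, $c_*>1$ for small $\lambda>0$.

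For the event $E\in S_\lambda$, $\|E\|>\rho$, let $R$ be the supremum of $|W'(u)|/(1-|K(u)|)$ over this region. Within each of the $N^{o(1)}$ covering balls, the supremum has bounded mean and Lipschitz constant at most $\sqrt{(1+k)/(1-k)}$. We may therefore take $c(x)=x^2(1-k)/(1+k)$. This gives $c_*=r(1-k)/2=0.14\,r>1$.

(c) For $|z|\le\rho+1$ put
$$
\widetilde K(z)=N^{-1}\sum_me^{-iz\cdot\ell(m)},\qquad \widetilde W(z)=N^{-1/2}\sum_mW_me^{-iz\cdot\ell(m)} .
$$
Then $|Z|=|s\widetilde K+\widetilde W|$. Let $G$ be one plus the supremum of the moduli of $\widetilde W$ and its first two derivatives. The expansion used in (8) shows that every moment of $G$ is bounded uniformly in $N$.

We have $\nabla|\widetilde K|^2=-2z+O(|z|^2)$. Together with Lemma 1(b), this gives $1-|\widetilde K|^2\ge c|z|^2$ on $|z|\le\rho$, for some $c>0$. Write $|Z|^2/s^2=|\widetilde K|^2+R(z)$. Since $\nabla\widetilde K(0)=0$,
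$$
\nabla R(z)=2\zeta/s+O(G|z|/s+G^2/s^2).
$$
On $\|E\|\le\rho$, comparing the values at $E$ and at $0$ gives $|E|=O(G^2/s)$. The vanishing of the gradient at $E$ then gives $sE=\zeta+O(G^4/s)$. Both claims follow, because $\mathbb P(\|E\|>1)\to0$ and $|\chi(z)-z|\le2|z|^3$ for $|z|\le1$. ∎

For a candidate $\vartheta$, put $d_n=u_n(\vartheta)-u_n(\vartheta^0)$. Define $\mathbf J_n\eta=(\eta_1+\eta_3\ell_1(n),\eta_2)^\top$ for $\eta\in\mathbb R^3$, so that $N^{-1}\sum_n\mathbf J_n^\top\mathbf J_n=I_3$.

**Lemma 4.** Suppose $\varepsilon<1/10$ and $\|d_n\|\le\varepsilon$ for at least $3N/4$ indices. Then there is $\eta$ such that $d_n=\mathbf J_n\eta$ for all $n$, and $\Delta(\vartheta,\vartheta^0)=|\eta|\le5\varepsilon$.

*Proof.* Two of these indices are consecutive, so $\|(\mu-\mu^0,0)\|\le2\varepsilon$. Start from the shortest representative of $d_n$ at one such index, and add multiples of the shortest representative of this increment. In the coordinates (3), we obtain representatives $z_n$ that are affine in $n$, have constant second coordinate, and satisfy $|z_n|\le2\varepsilon N$.

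Every non-zero lattice vector has length greater than $N$, so all these representatives are shortest. They have length at most $\varepsilon$ at two indices at least $N/2$ apart. Hence $|z_n|\le5\varepsilon$ for all $n$. ∎

## Appendix B

**Proof of Theorem 1.** (a) By Lemma 3(b), with probability tending to one, $\|E_n\|\le\rho$ for all $n$. On this event, (3) shows that the second coordinate of $E_n$ is $(\widehat\beta_n-\beta^0)\sqrt{(N^2-1)(N^2-4)/180}$.

The variables $sE_n\mathbf 1\{\|E_n\|\le\rho\}-\zeta_n$ are independent. They have mean zero by symmetry, and variance $o(1)$ by Lemma 3(c). Therefore
$$
sN^{-1/2}\sum_nE_n=N^{-1/2}\sum_n\zeta_n+o_P(1),
$$
which proves (a).

(b) We may assume $\varepsilon<1$. Choose $x\in(0,\sqrt3)$ with $\sqrt r-x<1$, and call a column *faded* if its $|Z_0|$ is at most $x\sqrt L$. This has probability at least $N^{-(\sqrt r-x)_+^2-o(1)}$, which is much larger than $1/N$. Some column is therefore faded, with probability tending to one.

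A strip in $\mathbb G$ on which $\beta$ ranges over an interval of length $2N^{-\varepsilon}$ is covered by $O(N^{3-\varepsilon})$ unit balls. For a faded column, (7) and Lemma 2(a) show that, with probability tending to one, the maximum of $|Z|/\sqrt L$ over the strip is at most
$$
\max\{x,\ \lambda x+\sqrt{3-\varepsilon}\}+o(1).
$$
The first term accounts for $S_\lambda$ and the second for its complement. For small $\lambda$, this bound is below $\sqrt3$. Lemma 2(b), with $c=2$, now shows that the fit of a faded column lies in the strip with conditional probability $o(1)$, uniformly over strips.

Condition on which columns are faded, and on all columns except the first faded one. The event $|\widehat\beta-\beta^0|\le N^{-1-\varepsilon}$ confines the remaining fit to one such strip. Its probability is therefore $o(1)$. ∎

**Proof of Theorem 2.** Let $g$ be a fixed Lipschitz function supported in the unit disc. Applying Lemma 3(a) with arbitrarily small $\rho$ gives, uniformly in $d$,
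$$
\mathbb Eg(E-d)=p\,g(-d)+o(p),\qquad \mathbb Eg(E-d)^2=O(p).
$$
Since $\kappa<1$, the quantity $Np$ grows as a positive power of $N$. For bounded deterministic weights $c_n$, it follows that
$$
\sup_\vartheta\Big|\sum_nc_ng(E_n-d_n)-p\sum_nc_ng(-d_n)\Big|=o_P(Np). \tag{9}
$$
Indeed, at each $\vartheta$, Bernstein's inequality bounds the probability of a deviation $\varepsilon Np$ from the mean by $2e^{-c_\varepsilon Np}$. The summands are $O(N^2)$-Lipschitz in $\vartheta$, so a union bound over a net of polynomial size suffices.

Take $g=w$. Since $Q(\widetilde\vartheta)\ge Q(\vartheta^0)$, equation (9) gives $N^{-1}\sum_nw(d_n)\xrightarrow{P}1$ at $\widetilde\vartheta$. By Lemma 4, $\widetilde\vartheta$ has local coordinates $\widetilde\eta=o_P(1)$. In these coordinates,
$$
Q=\sum_nw(E_n-\mathbf J_n\eta),\qquad \nabla Q(0)=6\sum_n\mathbf J_n^\top\chi(E_n).
$$
The second derivatives of $w$ are Lipschitz, and $\nabla^2w(0)=-6I$. Thus (9) gives $\nabla^2Q=-6Np(I+o_P(1))$ on the segment from $0$ to $\widetilde\eta$. As $\nabla Q(\widetilde\eta)=0$,
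$$
\widetilde\eta=(I+o_P(1))\frac1{Np}\sum_n\mathbf J_n^\top\chi(E_n). \tag{10}
$$
The summands are independent, have mean exactly zero by symmetry, and have variance $O(p)$. Hence $|\widetilde\eta|=O_P((Np)^{-1/2})$, which proves (a).

For (b), let $W(m,n)$ denote the normalized noise after removal of the true phase. Lemma 3(c), the symmetry of $E$ and (10) give
$$
s\sqrt{2N}\,\widetilde\eta=\frac{\sqrt2}N\sum_{m,n}\big(\ell_1(m),\ \ell_2(m),\ \ell_1(m)\ell_1(n)\big)^\top\mathrm{Im}\,W(m,n)+o_P(1).
$$
The rows give the same formula with $m$ and $n$ interchanged. Their third coordinate thus agrees with $\widetilde\eta_3$ to first order. Call their first two coordinates $\widetilde\eta_4,\widetilde\eta_5$. The five polynomials involved are orthonormal, so $s\sqrt{2N}(\widetilde\eta_1,\dots,\widetilde\eta_5)\xrightarrow{d}\mathcal N_5(0,I)$.

By (3), with coefficients correct up to $o(1)$,
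$$
N(\widetilde\alpha-\alpha^0)=\sqrt{12}\,\widetilde\eta_1-\sqrt{180}\,\widetilde\eta_2-6\widetilde\eta_3,
$$
$$
N^2(\widetilde\beta-\beta^0)=\sqrt{180}\,\widetilde\eta_2,\qquad N^2(\widetilde\mu-\mu^0)=12\widetilde\eta_3 .
$$
The formulas for $\widetilde\gamma$ and $\widetilde\delta$ use $\widetilde\eta_4,\widetilde\eta_5$ in place of $\widetilde\eta_1,\widetilde\eta_2$. This yields $\mathbf\Sigma$.

Finally, the Fisher information of the full data for $(\eta_1,\dots,\eta_5)$ is $2s^2NI_5$. These parameters are orthogonal to $|A^0|$ and to the mean phase. Hence $\mathbf\Sigma$ is the asymptotic CRLB. ∎

## Appendix C

We first describe the law of one fit together with its phase. Let $\mathbb H$ be the compact group of sequences $h=(e^{i(\psi+\omega m+\beta m^2)})_m$, acting on $\mathbb C^N$ by coordinatewise multiplication. Integrals over $\mathbb H$ are with respect to Haar probability measure. Define
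$$
T(y)=\arg\max_{h\in\mathbb H}\mathrm{Re}\langle y,he_0\rangle,\qquad V=T(W)^{-1}W,\qquad \nu=\mathbb EV .
$$
Thus $T(y)$ records the fit of $y$ and its fitted phase.

Since $T(hy)=hT(y)$, the pairs $(hT(W),V)$ and $(T(W),V)$ have the same law for every $h$. Hence $T(W)$ is uniform and independent of $V$. For $v\in\mathbb C^N$, the Gaussian likelihood ratio then shows that $T(v+W)$ has density
$$
F(h)=\mathbb E\exp\big(2\,\mathrm{Re}\langle hV,v\rangle-|v|^2\big)=e^{a-g}, \tag{11}
$$
where
$$
a=2\,\mathrm{Re}\langle h\nu,v\rangle,\qquad g=|v|^2-\log\mathbb E\exp\big(2\,\mathrm{Re}\langle h(V-\nu),v\rangle\big).
$$
Put $b=2|\langle h\nu,v\rangle|$ and $\mathcal A=\{h:b>1\}$. Neither depends on the phase $\psi$ of $h$.

**Lemma 5.** (a) $\mathbb E\varphi(V-\nu)\le\mathbb E\varphi(W)$ for every convex $\varphi$ of at most exponential growth.

(b) $|\nu-\sqrt{3L}\,e_0|=o(\sqrt L)$.

(c) $g\ge0$ and $|\nabla_vg|^2\le4g$.

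(d) Suppose $r\le3$ and $v=sh_0e_0$ with $h_0\in\mathbb H$. Uniformly in $h_0$,
$$
\int b^2\le N^{-1+o(1)},\qquad \int b^6\le N^{-3+o(1)},\qquad \int_{\mathcal A}F\le N^{-\kappa+o(1)}, \tag{12}
$$
$$
\int_{\mathcal A^c}(e^a-F)\le N^{-1+o(1)}+N^{-\kappa+o(1)}. \tag{13}
$$

*Proof.* (a) Take finite subgroups $\mathbb H_j$ that become dense in $\mathbb H$. Let $T_j$ be the maximizer over $\mathbb H_j$ and put $V_j=T_j(W)^{-1}W$. By symmetry, $V_j$ has the law of $W$ conditioned on the convex cone
$$
\{y:\ \mathrm{Re}\langle y,e_0\rangle\ge\mathrm{Re}\langle y,he_0\rangle\text{ for all }h\in\mathbb H_j\}.
$$
This cone has probability $1/|\mathbb H_j|$, so (6) applies. Uniqueness of the maximizer gives $V_j\to V$ almost surely. Since $|V_j|=|W|$, dominated convergence proves (a).

(b) For every unit vector $x$, Lemma 2(a) gives
$$
\mathrm{Re}\langle\nu,x\rangle\le\mathbb E\sup_u|\langle W,x_u\rangle|\le(\sqrt3+o(1))\sqrt L .
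$$
Hence $|\nu|\le(\sqrt3+o(1))\sqrt L$. Lemma 2(b) with $r=0$ gives
$$
\mathrm{Re}\langle\nu,e_0\rangle=\mathbb E\max_u|\langle W,e_u\rangle|\ge(\sqrt3-o(1))\sqrt L .
$$
These two bounds imply (b).

(c) Part (a), applied to an exponential, gives $g\ge0$. A log-Laplace transform is convex, so $\nabla_v^2g\preceq2I$. Consequently
$$
0\le g\big(v-\tfrac12\nabla g(v)\big)\le g(v)-\tfrac14|\nabla g(v)|^2 .
$$

(d) The moment bounds follow from Parseval's identity, (5) and (b). In particular, $\mathcal A$ has measure at most $N^{-3+o(1)}$.

Let $R=\max_u|\langle W,e_u\rangle|$. By Lemma 2(a), $\mathbb P(R>C_0+t)\le\min(1,CN^3e^{-t^2})$. As $s\le\sqrt{3L}$, integrating this tail gives $\mathbb Ee^{2sR}\le N^{2\sqrt{3r}+o(1)}$. Therefore
$$
\sup_hF(h)\le e^{-s^2}\mathbb Ee^{2sR}\le N^{3-\kappa+o(1)},
$$
which completes (12).

On $\mathcal A^c$ we have $e^a\le1+a+b^2$. The integral of $a$ over $\mathcal A^c$ vanishes on averaging over $\psi$. Since $\int F=1$, the left side of (13) is at most $\int b^2+\int_{\mathcal A}F$. ∎

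**Proof of Theorem 3(a).** Here $\kappa>1$. Take $v=se_0$. The density $f(u)$ of $E$ is the average of $F$ over $\psi$. We shall prove that
$$
\int_{\mathbb G}(\sqrt f-1)^2=o(1/N). \tag{14}
$$
This suffices, because the columns are independent and squared Hellinger distance is subadditive over product measures.

*The region where $f>1$.* When $b\le1$, averaging the bound $F\le e^a$ over $\psi$ gives $f\le1+b^2$. By (12) and the Cauchy–Schwarz inequality, $\int b^4\le N^{-2+o(1)}$. Hence
$$
\int_{f>1}(\sqrt f-1)^2\le\int b^4+\int_{\mathcal A}F=o(1/N). \tag{15}
$$
The same bound on $f$ gives
$$
\int(1-f)_+=\int(f-1)_+\le\int b^2+\int_{\mathcal A}F\le N^{-1+o(1)}. \tag{16}
$$

*The region where $f<1$.* The bound (16) narrowly falls short of (14). We improve it by showing that $F$ is rarely much smaller than one. Consider the real quadratic form
$$
\mathcal D(x)=\tfrac12|x|^2-\mathrm{Var}\,\mathrm{Re}\langle V,x\rangle\qquad\text{on }\mathbb C^N=\mathbb R^{2N}.
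$$
It is non-negative by Lemma 5(a). Since $|V|=|W|$, its trace is
$$
N-(\mathbb E|V|^2-|\nu|^2)=|\nu|^2=O(L).
$$
Write $\mathcal D(x)=\sum_j\lambda_j(\mathrm{Re}\langle x_j,x\rangle)^2$, with unit vectors $x_j$ and $\lambda_j\ge0$. Put $q(h)=\mathcal D(h^{-1}e_0)$. Minkowski's inequality and (5) give
$$
\int q^3\le\Big(\sum_j\lambda_j\Big)^3N^{-3+o(1)}=N^{-3+o(1)}. \tag{17}
$$

Fix a small $\varepsilon>0$ and let $t=\sqrt{\varepsilon L}$. Define $\varphi(x)=e^{2sx-s^2}$ for $x\le s+t$, and continue it along its tangent line for larger $x$. Then $0\le\varphi(x)\le e^{2sx-s^2}$, and
$$
\varphi''\le\Gamma:=4s^2e^{s^2+2st}=N^{r+2\sqrt{r\varepsilon}+o(1)} .
$$
Let $X_h=\mathrm{Re}\langle V-\nu,h^{-1}e_0\rangle$, which has mean zero and variance $\frac12-q(h)$. Let $G\sim\mathcal N(0,\frac12)$. Applying Lemma 5(a) to the convex function $\Gamma x^2/2-\varphi(x)$ gives
$$
\mathbb E\varphi(X_h)\ge\mathbb E\varphi(G)-\Gamma q/2 .
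$$
Moreover,
$$
\mathbb E\varphi(G)\ge\mathbb E\big[e^{2sG-s^2};\,G\le s+t\big]=\mathbb P(G\le t)\ge1-N^{-\varepsilon}.
$$
By (11), $F\ge e^{-b}\,\mathbb E\varphi(X_h)$. It follows that $F\ge1-3N^{-\varepsilon}$ outside
$$
\mathcal B=\{b>N^{-\varepsilon}\}\cup\{\Gamma q>N^{-\varepsilon}\}.
$$
By (12) and (17), the measure of $\mathcal B$ is at most
$$
N^{-3+6\varepsilon+o(1)}+N^{-3+3r+6\sqrt{r\varepsilon}+3\varepsilon+o(1)} .
$$
Since $r<r_-<2/3$, this is $o(1/N)$ for small $\varepsilon$.

For each $u$, the quantity $(1-f(u))_+$ is at most $3N^{-\varepsilon}$ plus the proportion of phases $\psi$ for which $h\in\mathcal B$. Using (16),
$$
\int_{f<1}(1-\sqrt f)^2\le\int(1-f)_+^2\le3N^{-\varepsilon}\int(1-f)_++\int_{\mathcal B}1=o(1/N).
$$
Together with (15), this proves (14). ∎

**Proof of Theorem 3(b).** Here $\kappa<1$. Multiply the signal by $e^{it\ell_2(m)}$. This changes only $\alpha$, $\beta$ and $\arg A^0$, and for small $t$ it moves $\vartheta^0$ a distance $\Delta=|t|$.

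The normalized mean $v$ of each column has derivative $\dot v=i\ell_2v$. Thus $|\dot v|=s$ and $|\dot v_m|^2\le5s^2/N$. By (11) and Lemma 5(c), the Fisher information for $t$ in one fit and its phase satisfies
$$
\mathcal I=\int F\,(\partial_t\log F)^2\le8\int F\,|\langle h\nu,\dot v\rangle|^2+8s^2\int Fg .
$$
On $\mathcal A^c$ we have $F\le e$. By Parseval's identity, the first integral on the right is therefore at most
$$
\frac{5es^2|\nu|^2}N+s^2|\nu|^2\int_{\mathcal A}F .
$$
For the second integral, use $Fg\le F(e^g-1)=e^a-F$ on $\mathcal A^c$. On $\mathcal A$, use $Fg=Fa-F\log F\le2s|\nu|F+1$. Lemma 5 now gives $\mathcal I\le N^{-\kappa+o(1)}$, uniformly in $t$.

For one column, the squared Hellinger distance between the laws at $0$ and at $t$ is at most $t^2\sup\mathcal I/4$. For all $N$ columns, it is at most $t^2N^{1-\kappa+o(1)}$. This tends to zero when $t=2N^{-(1-\kappa)/2-\varepsilon}$. An estimator cannot be at distance less than $t/2$ from both parameter values. Hence, at one of them, its error is at least $t/2$ with probability at least $\frac12-o(1)$. ∎

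## Appendix D

**Proof of Theorem 4.** Here $1<\kappa<3$. Consider one column with normalized mean $v=sh_0e_0$. Let $c=h_1e_0$ be any unit chirp, and put $\tau(h)=\langle he_0,c\rangle$. We compute $\int F\tau$, the mean correlation of the fitted column with $c$.

Orthogonality of characters gives $\int\tau=0$. Together with Lemma 5(b), it also gives
$$
\int a\tau=N^{-1/2}\sum_m\bar\nu_mv_m\bar c_m=\frac{\sqrt{3L}}N\langle v,c\rangle+o(L/N).
$$
The error bound uses the Cauchy–Schwarz inequality and $|v_mc_m|=s/N$.

It remains to bound $\int(F-1-a)\tau$. Since $|\tau|\le1$, the contribution of $\mathcal A$ is at most $N^{-\kappa+o(1)}$ by (12). On $\mathcal A^c$, the function $|F-1-a|$ is bounded and is at most $(e^a-F)+b^2$. Its integral there is at most $N^{-1+o(1)}$, by (12) and (13). By (5), $|\tau|\le N^{-1/4}$ outside a set of measure at most $N^{-3/2+o(1)}$. The contribution of $\mathcal A^c$ is thus at most $N^{-5/4+o(1)}$. Uniformly in $v$ and $c$, we obtain
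$$
\int F\tau=\frac{\sqrt{3L}}N\langle v,c\rangle+o(L/N),\qquad \int F|\tau|^2\le\frac eN+\int_{\mathcal A}F\le\frac3N . \tag{18}
$$

Let $c_n(\xi)=N^{-1/2}(e^{i\phi(m,n;\xi)})_m$. The estimator $\xi^*$ maximizes $|S(\xi)|$, where
$$
S(\xi)=\sum_n\big\langle e^{i\widehat\psi_n}e_{\widehat U_n},\,c_n(\xi)\big\rangle .
$$
Put $\mathcal K(\xi)=N^{-1}\sum_n\langle c_n(\xi^0),c_n(\xi)\rangle$. By (18), uniformly in $\xi$,
$$
|\mathbb ES(\xi)|=\sqrt{3r}\,L\,|\mathcal K(\xi)|+o(L).
$$
The summands of $S$ are independent and bounded by one, and their variances sum to at most 3. Bennett's inequality, applied to the real and imaginary parts, gives
$$
\mathbb P\big(|S(\xi)-\mathbb ES(\xi)|>\varepsilon L\big)\le4e^{-c_\varepsilon L\log L}.
$$
This decays faster than any power of $N$. Since $S$ is $O(N^3)$-Lipschitz, a net of polynomial size yields $\sup_\xi|S-\mathbb ES|=o_P(L)$. As $\mathcal K(\xi^0)=1$, we conclude that $|\mathcal K(\xi^*)|\xrightarrow{P}1$.

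Finally, $|\mathcal K(\xi)|\le N^{-1}\sum_n|K(d_n)|$. Lemmas 1(b) and 4 therefore show that $\Delta\xrightarrow{P}0$ for the components $(\alpha,\beta,\mu)$ of $\xi^*$. Summing $\mathcal K$ by rows instead of columns gives the same conclusion for $(\gamma,\delta,\mu)$. ∎

## References

1. C. Amiraz, R. Krauthgamer and B. Nadler, Distributed sparse normal means estimation with sublinear communication, *Information and Inference* (2022); arXiv:2102.03060.
2. A. E. Beaton and J. W. Tukey, The fitting of power series, meaning polynomials, illustrated on band-spectroscopic data, *Technometrics* 16 (1974).
3. J. Bourgain, Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations, Part I, *Geometric and Functional Analysis* 3 (1993), 107–156.
4. I. Djurović, QML-RANSAC: PPS and FM signals estimation in heavy noise environments, *Signal Processing* 130 (2017).
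5. D. Donoho and J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, *Annals of Statistics* 32 (2004).
6. R. O. Duda and P. E. Hart, Use of the Hough transformation to detect lines and curves in pictures, *Communications of the ACM* 15 (1972).
7. M. A. Fischler and R. C. Bolles, Random sample consensus, *Communications of the ACM* 24 (1981).
8. J. M. Francos and B. Friedlander, Two-dimensional polynomial phase signals: parameter estimation and bounds, *Multidimensional Systems and Signal Processing* 9 (1998).
9. S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.
10. R. Grover, D. Kundu and A. Mitra, An efficient methodology to estimate the parameters of a two-dimensional chirp signal model, arXiv:1902.04765.
11. G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, *Probability Theory and Related Fields* 130 (2004), 415–440.
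12. A. Lahiri and D. Kundu, On parameter estimation of two-dimensional polynomial phase signal model, *Statistica Sinica* 27 (2017).
13. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
14. P. Massart, *Concentration Inequalities and Model Selection*, Springer, 2007.
15. D. C. Rife and R. R. Boorstyn, Single-tone parameter estimation from discrete-time observations, *IEEE Transactions on Information Theory* 20 (1974).
16. A. Shukla, R. Grover, D. Kundu and A. Mitra, A computationally efficient algorithm to estimate the parameters of a two-dimensional chirp model with the product term, arXiv:2209.02975.
17. M. Wei, J. Li, Y. Wang, H. Chen, L. Gao and H. Liu, Deterministic DTFT interpolation for joint frequency and chirp-rate estimation: cell-uniform efficiency and threshold analysis, arXiv:2608.01756.
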